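\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\title{Banded Precision Matrices and Exact Lattice Expansions for Stationary Gaussian Markov Random Fields in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gi} compute the exact likelihood of a stationary Gaussian Markov random field by isolating a dense boundary block of the precision matrix. We ask when this block is really needed, and whether it can be removed by adding unobserved variables, as when the lattice is expanded. We consider fields on $\Z^2$ with bounded spectral density and no nugget, observed at all lattice points of the dilation by $N$ of a fixed convex region, and we prove a dichotomy. If every tangent direction of the region passes a test on the irreducible factors of the inverse spectral density, the exact precision matrix has bounded bandwidth. Otherwise its bandwidth is of order $N$. In the second case, for large $N$ and small $\varepsilon$, reproducing the precision matrix within $\varepsilon$ by a Gaussian model of fixed interaction range takes on the order of $N\min\{N,\log(1/\varepsilon)\}$ unobserved variables. An exact expansion therefore needs either no new variables or a number proportional to the sample size. The lattice Mat\'ern models fail the test in every direction. The fields that pass it in every direction are the products of one-dimensional autoregressions, and their spectral densities approximate every continuous positive spectral density uniformly.
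\end{abstract}

\section{Introduction}

Gridded spatial data usually show a finite part of a process that continues beyond the study region. A common model for such a process is a stationary Gaussian Markov random field (GMRF) $Z(\bx)$, $\bx\in\Z^2$, with mean zero. It is specified by a real, even, finitely supported function $\eta$ on $\Z^2$. We assume throughout that the Laurent polynomial
\begin{align*}
P(\bz)=\sum_{\bk\in\Z^2}\eta(\bk)\bz^{\bk},\qquad \bz^{\bk}=z_1^{k_1}z_2^{k_2},
\end{align*}
is strictly positive on the torus $\T^2=\{|z_1|=|z_2|=1\}$. The spectral density and the covariance function are
\begin{align*}
f(\bm\omega)=\frac{1}{P(e^{i\omega_1},e^{i\omega_2})},\qquad
K(\bx)=\frac{1}{4\pi^2}\int_{[0,2\pi]^2}f(\bm\omega)e^{-i\bm\omega'\bx}\,d\bm\omega .
\end{align*}
If $\bm Z$ holds the values on a window $D$ of $n$ sites, with covariance matrix $\Sigma_D$ and precision matrix $Q_D=\Sigma_D^{-1}$, the loglikelihood is
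\begin{align*}
-\frac n2\log(2\pi)-\frac12\log\det\Sigma_D-\frac12\bm Z'Q_D\bm Z .
\end{align*}

\citet{gi} call a site $\bx\in D$ \emph{fully neighbored} if $\bx+\bk\in D$ whenever $\eta(\bk)\ne0$, and \emph{partially neighbored} otherwise. Their Lemma 1 says that $Q_D[\bx,\by]=\eta(\bx-\by)$ unless both sites are partially neighbored. What remains is a block $Q_{11}$ indexed by the $m_n$ partially neighbored sites. Extending \citet{rh}, they treat it as dense, and its size sets the limit of their method. Careless treatment of the boundary biases parameter estimates \citep{guyon}. The usual sparse alternatives are to adjust entries near the boundary \citep{bk} or to surround the window with unobserved sites \citep{lrl}. Both are used as approximations. We ask for which fields and windows either one can be made exact.

The known positive results concern rectangles and strips. \citet{pickard}, \citet{tp} and \citet{cig} study stationary fields with small neighborhoods that remain Markov on finite rectangles. The closest work is that of \citet{geril}, who build on \citet{gw}; see also \citet{gik}. In statistical language, their Theorem 2.10 says that all wide horizontal and vertical strips of a field are vector autoregressions of bounded order exactly when $P=|p(z_1,z_2)q(1/z_1,z_2)|^2$, where $p$ and $q$ are polynomials with no zeros in the closed bidisc. The criterion for bounded bandwidth on rectangles parallel to the axes is thus essentially theirs. \citet{bs} construct exact boundary weights on rectangles by an algebraic method. On the negative side, exact absorbing boundary conditions for wave equations are known to be nonlocal \citep{em}, and finite layers attached to a flat boundary have been analyzed through rational approximation \citep{idk}. We know of no earlier classification for general convex windows, and of no lower bound on the number of unobserved variables that holds for arbitrary local models on a finite window.

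This paper supplies both. For dilations of any convex region, including regions with curved sides or sides of irrational slope, we show that the bandwidth of $Q_D$ is either bounded or proportional to the diameter of the window, and we say which case occurs. The main step is a lower bound on the singular values of off-diagonal blocks of $Q_D$ in the second case. It needs one smooth boundary point with an unfavorable normal, and no convexity. It implies that, at a fixed interaction range, no design of the unobserved variables improves on ordinary padding by more than a constant factor, until their number is of order $n$.

Section \ref{main} states the results. Section \ref{models} applies them to particular models, including the Mat\'ern family, and Section \ref{discussion} discusses their limits. Proofs are in Appendix \ref{proofs}.

\section{Boundary Structure of the Exact Precision Matrix}\label{main}

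Let $\Omega\subset\R^2$ be compact. For a positive integer $N$ put $D_N=\Z^2\cap N\Omega$, and write $\Sigma_N$ and $Q_N$ for the two matrices on $D_N$. A \emph{convex body} is a compact convex set with nonempty interior. For a convex body, $n$ is of order $N^2$ and $m_n=O(N)$. The \emph{bandwidth} of $Q_N$ is the largest Euclidean distance $|\bx-\by|$ with $Q_N[\bx,\by]\neq0$. We fix $\rho\ge1$ such that $\eta(\bk)=0$ for $|\bk|>\rho$, and we write $\B(\bx,r)$ for the closed disc with center $\bx$ and radius $r$. Matrix norms are spectral norms, and $\sigma_k$ is the $k$th largest singular value. In this section all constants depend only on $\eta$ and $\Omega$.

Factor $P$ into irreducible complex Laurent polynomials $g_1,\ldots,g_q$, repeated according to multiplicity. No factor vanishes on $\T^2$, so each has a winding number in $z_1$ and one in $z_2$. We multiply each factor by the monomial that makes both numbers zero. Since $P$ is positive, it is then a constant times $g_1\cdots g_q$. Let $\Delta_l$ be the Newton polygon of $g_l$, the convex hull of its exponents, and let
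\begin{align*}
h_l(\bu)=\max_{\bk\in\Delta_l}\bu'\bk .
\end{align*}
The normalization fixes the position of $\Delta_l$, and Lemma \ref{roots} shows that $\bm 0\in\Delta_l$.

\medskip
\noindent{\bf Definition}: A vector $\bu\ne\bm0$ is \emph{unilateral} if, for every $l$, either $h_l(\bu)=0$ or $h_l(-\bu)=0$. Otherwise it is \emph{bilateral}.
\medskip

Thus $\bu$ is unilateral when the line $\bu'\bk=0$ leaves each Newton polygon on one side. Different polygons may lie on different sides. The unilateral unit vectors form a closed set. The name recalls the unilateral autoregressions of \citet{whittle}. Our starting point is the classical Wiener--Hopf inversion formula, which in a unilateral direction involves only polynomials.

\begin{lemma}\label{half}
If $\bu$ is unilateral and $H=\{\bx\in\Z^2:\bu'\bx\ge b\}$ with $b\in\R$, then the inverse $Q_H$ of the covariance operator on $\ell^2(H)$ has bandwidth at most $\rho$.
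\end{lemma}

We call $\bx_0\in\partial\Omega$ a \emph{smooth point}, with inward unit normal $\bu_0$, if for every $\epsilon>0$ the set $\Omega$ agrees near $\bx_0$ with $\{\zeta\ge\phi(\xi)\}$ for some $\epsilon$-Lipschitz function $\phi$. Here $(\xi,\zeta)$ are orthonormal coordinates with $\zeta=\bu_0'\bx$. Points near which $\Omega$ lies on one side of a $C^1$ curve are smooth. For a convex body, the smooth points are those with a unique supporting line, so all but countably many boundary points are smooth.

\begin{theorem}\label{banded}
Let $\Omega$ be a convex body whose normal at every smooth point is unilateral. Then there is $R<\infty$ such that $Q_N$ has bandwidth at most $R$ for every $N$.
\end{theorem}

No condition is imposed on the directions that the normal skips at a corner. When the theorem applies, the likelihood requires neither a large dense factorization nor a two-dimensional sparse one.

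\begin{proposition}\label{linear}
In the setting of Theorem \ref{banded}, suppose that $\bm 0$ is interior to $\Omega$. Given the covariances at lags of length at most $2R$, and an ordering of the sites that depends only on the window, the exact loglikelihood on $D_N$ can be evaluated in $O(n)$ operations.
\end{proposition}

The next theorem shows that one bilateral normal produces dependence at every distance up to a fixed fraction of $N$.

\begin{theorem}\label{rank}
Let $\Omega$ be a compact set that has a smooth point with a bilateral normal. There are constants $c\in(0,1)$, $C$ and $L_0$, and a nondegenerate arc $J\subset\partial\Omega$, with the following property. For $L_0\le L\le cN$ and $\by\in NJ$, there are sets $A,B\subset D_N$ such that $A\subset\B(\by,2L)$, $\operatorname{dist}(A,B)\ge cL$, and
\begin{align*}
\sigma_{\lceil cL\rceil}\big(Q_N[A,B]\big)\ge e^{-CL}.
\end{align*}
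\end{theorem}

Take $L=cN$. For large $N$, every matrix of bandwidth less than $c^2N$ differs from $Q_N$ by a matrix of rank at least $c^2N$. So for a convex body the bandwidth of $Q_N$ is bounded if the condition of Theorem \ref{banded} holds, and is of order $N$ if it fails. In the latter case the dimension $m_n$ of the dense block of \citet{gi} is the smallest possible, up to a constant factor. The proof uses the shape of the window only near the given smooth point, so it is unaffected by islands or missing values outside a fixed neighborhood of that point in $\Omega$.

\subsection{Expanding the Lattice}

A matrix of large bandwidth can still be the marginal precision matrix of a larger sparse model. We allow a wide class of such models.

\medskip
\noindent{\bf Definition}: An \emph{$(r,M)$-expansion} of $D=D_N$ consists of a set $X$ of at most $M$ unobserved variables, each with a location in $\R^2$, and a positive definite matrix $\Qh$ indexed by $D\cup X$ whose entries vanish between variables located more than $r$ apart. Its marginal precision matrix is
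\begin{align}\label{schur}
\Qt=\Qh_{DD}-\Qh_{DX}\Qh_{XX}^{-1}\Qh_{XD}.
\end{align}

The entries of $\Qh$ need not be stationary or related to $\eta$. The new variables may lie inside or outside the window and may share locations. Local boundary adjustments are the case $M=0$.

\begin{theorem}\label{hidden}
Let $\Omega$ be a compact set that has a smooth point with a bilateral normal. There are constants $c,C>0$ such that, whenever $r\ge1$ and $r(1+M/N)\le cN$, every $(r,M)$-expansion of $D_N$ satisfies
\begin{align*}
\|\Qt-Q_N\|\ge\exp\{-Cr(1+M/N)\}.
\end{align*}
In particular, an exact expansion with $r\ge1$ requires $r(N+M)>cN^2$.
\end{theorem}

The same bound, with a larger $C$, holds for the Kullback--Leibler divergence. That divergence is $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Sigma_N\Qt$, and $\max_i|\lambda_i-1|\ge(\min f)\|\Qt-Q_N\|$. The next proposition shows that Theorem \ref{hidden} has the right dependence on $M$ and $N$.

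\begin{proposition}\label{upper}
Let $\Omega$ be a convex body. There are constants $c,C>0$ such that the following hold.

(a) For $1\le b\le N$, the matrix $\Qh[\bx,\by]=\eta(\bx-\by)$ on the lattice points within distance $b$ of $D_N$ is a $(\rho,CNb)$-expansion with $\|\Qt-Q_N\|\le Ce^{-cb}$.

(b) There is a $(\rho,CN^2)$-expansion with $\Qt=Q_N$.
\end{proposition}

Consider a convex body that fails the condition of Theorem \ref{banded}, and fix $r\ge\rho$. For large $N$ and small $\varepsilon\ge0$, the least $M$ for which an $(r,M)$-expansion attains $\|\Qt-Q_N\|\le\varepsilon$ is then of order
\begin{align*}
N\min\{N,\log(1/\varepsilon)\}.
\end{align*}
If the condition holds, $M=0$ suffices for every $\varepsilon$ once $r\ge R$.

\section{Application to Specific Models}\label{models}

\noindent{\it Mat\'ern Models}: The fields used by \citet{gi} have
\begin{align*}
P=\tau^2g^{\nu+1},\qquad g=\kappa^2+4-z_1-z_1^{-1}-z_2-z_2^{-1},
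\end{align*}
with $\tau,\kappa>0$ and $\nu=0,1,2,\ldots$. The Newton polygon of $g$ is the square with vertices $(\pm1,0)$ and $(0,\pm1)$. Newton polygons add under multiplication, and the only nontrivial lattice decomposition of this square is into two primitive segments. A factorization would make $g$ a product of two binomials, which is impossible because $g$ has five terms. So $g$ is irreducible. Its winding numbers vanish because it is positive on $\T^2$, and $\bm 0$ is interior to its Newton polygon. Every direction is therefore bilateral. Theorems \ref{rank} and \ref{hidden} apply for all parameter values and every region with a smooth point.

\medskip
\noindent{\it Quarter-Plane Autoregression}: Let $P=|1-\alpha_1z_1-\alpha_2z_2|^2$ on $\T^2$, with real nonzero coefficients and $|\alpha_1|+|\alpha_2|<1$. The Newton polygons are the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$ and its negative. Hence $\bu$ is unilateral exactly when $u_1u_2\ge0$. The bandwidth is bounded on squares parallel to the axes. If the square is rotated through any angle that is not a multiple of $\pi/2$, however small, the bandwidth is of order $N$.

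\medskip
\noindent{\it Products of One-Dimensional Autoregressions}: A smooth convex boundary has normals in every direction, which forces $P$ to split into binomials. The resulting class is nevertheless dense.

\begin{proposition}\label{products}
(a) The following are equivalent: (i) the bandwidth of $Q_N$ is bounded for some convex body with $C^1$ boundary; (ii) it is bounded for every convex body; (iii) on $\T^2$,
\begin{align}\label{product}
P(\bz)=\tau^2\prod_{l}|1-\alpha_l\bz^{\bv_l}|^2,
\end{align}
a finite product with $\alpha_l\in\C$, $|\alpha_l|<1$ and $\bv_l\in\Z^2\setminus\{\bm0\}$.

(b) For every continuous, strictly positive, even spectral density $f_0$ and every $\varepsilon>0$, there is a GMRF of the form \eqref{product} with $\sup|\log(f/f_0)|\le\varepsilon$.
\end{proposition}

With directions restricted to the axes, \eqref{product} gives the separable autoregressions of \citet{martin}. Filters along several lattice directions are used in data assimilation \citep{purser}, and the splitting of $\log f_0$ in the proof of (b) follows an idea of \citet{ew}. What is new is that these are exactly the GMRFs that stay banded on every convex body.

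\section{Discussion}\label{discussion}

On convex windows, the need for a dense boundary block is decided by the Newton polygons of the factors of $P$ and the tangent directions of the region. For the Mat\'ern models the block is unavoidable, and no local model on a collar of width $o(N)$ with boundedly many variables per site can replace it exactly. This supports the direct treatment of the boundary in \citet{gi}. Proposition \ref{products} suggests a different route, which is to work with the models \eqref{product}. We have not studied how many factors a useful approximation requires.

The results have several limits. The constants depend on $\eta$, and we make no claim of uniformity as $\kappa\to0$. Theorem \ref{rank} bounds bandwidth and rank, but it does not show that a positive fraction of the entries of $Q_{11}$ are nonzero. Theorem \ref{hidden} says little about models with long links, such as multiresolution or periodic ones. The construction in Proposition \ref{upper}(b) shows only that the lower bound is sharp for our class of expansions. It places many variables at one location and is not a practical method. We have not treated a nugget, dimensions above two, or sufficient conditions for nonconvex windows.

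\appendix
\section{Proofs}\label{proofs}

\subsection{Preliminaries}

For any $W\subset\Z^2$, the covariance operator $\Sigma_W$ on $\ell^2(W)$ has spectrum in $[\min f,\max f]$. The column of $Q_W=\Sigma_W^{-1}$ at $\bx$ is the unique $\psi\in\ell^2(W)$ such that $K*\psi=\delta_{\bx}$ on $W$. This gives a restriction principle:
\begin{quote}
(R) If $\bx\in D\subset W$ and the column of $Q_W$ at $\bx$ is supported in $D$, then it is also the column of $Q_D$ at $\bx$.
\end{quote}
Since $Q_{\Z^2}[\bx,\by]=\eta(\bx-\by)$, the case $W=\Z^2$ is Lemma 1 of \citet{gi}. Because $1/P$ is holomorphic near $\T^2$, there are $C_0,\delta>0$ with
\begin{align}\label{decay}
|K(\bx)|\le C_0e^{-\delta|\bx|}.
\end{align}

Let $\ba\in\Z^2$ be primitive, that is, have coprime entries. Choose a basis $\bv,\bv^*$ of $\Z^2$ with $\ba'\bv=0$ and $\ba'\bv^*=1$. Write $\bx=i\bv+j\bv^*$, $s=\bz^{\bv}$ and $w=\bz^{\bv^*}$, so that $\bz^{\bx}=s^iw^j$. We call $\{\bx:\ba'\bx=j\}$ \emph{row $j$}. Adjacent rows are $1/|\ba|$ apart, and the points of a row are $|\ba|$ apart. By the roots of a Laurent polynomial in $w$ we mean its nonzero roots, counted with multiplicity.

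\begin{lemma}\label{roots}
For all but finitely many $s\in\T$, the function $g_l(s,\cdot)$ has $h_l(\ba)$ roots in $|w|>1$ and $h_l(-\ba)$ roots in $|w|<1$. In particular $\bm0\in\Delta_l$.
\end{lemma}
\begin{proof}
The powers of $w$ in $g_l$ run from $-h_l(-\ba)$ to $h_l(\ba)$. If neither extreme coefficient vanishes at $s$, there are $h_l(\ba)+h_l(-\ba)$ roots, none on $\T$. The winding number of $g_l$ is zero along every loop in $\T^2$. By the argument principle, $h_l(-\ba)$ of the roots lie in $|w|<1$. Hence $h_l\ge0$ in all rational directions, and by continuity in all directions, so $\bm0\in\Delta_l$.
\end{proof}

\subsection{Unilateral Normals}

\begin{proof}[Proof of Lemma \ref{half}]
Group the factors so that $P=p_+p_-$, where $p_\pm$ has zero winding numbers and exponents in $\{\pm\bu'\bk\ge0\}$. We claim that the Fourier coefficients of $1/p_\pm$ are supported in the same half-plane. It suffices to treat $p_+$.

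If $\bu$ is a positive multiple of a primitive vector $\ba$, then for each $s\in\T$ the function $p_+(s,\cdot)$ is a polynomial in $w$ with winding number zero. It has no zeros in $|w|\le1$, so its reciprocal contains only nonnegative powers of $w$. If the direction of $\bu$ is irrational, every nonzero exponent of $p_+$ has $\bu'\bk>0$. The rational case then applies to all rational directions near $\bu$, and the claim follows by letting these tend to $\bu$.

Identify functions on $\T^2$ with their coefficient sequences. For $\bx\in H$ put
\begin{align*}
\psi=p_+*\big(1_H\cdot(p_-*\delta_{\bx})\big).
\end{align*}
It is supported in $H$. It is also supported in $\B(\bx,\rho)$, because the Newton polygons of $p_+$ and $p_-$ add up to that of $P$. Finally,
\begin{align*}
K*\psi=\frac1{p_-}*\big(1_H\cdot(p_-*\delta_{\bx})\big)=\delta_{\bx}-\frac1{p_-}*\big(1_{H^c}\cdot(p_-*\delta_{\bx})\big),
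\end{align*}
and the last term vanishes on $H$ by the claim. So $\psi$ is the column of $Q_H$ at $\bx$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{banded}]
At each boundary point, $\Omega$ has two one-sided tangent half-planes, which may coincide. Their normals are limits of normals at smooth points, so they are unilateral. Define the \emph{type} of a vector $\bu$ to be the list of signs, in $\{-,0,+\}$, of $\bu'\bk$ for $\bk\in\Z^2$ with $|\bk|\le2\rho$. The normal turns monotonically once around $\partial\Omega$. So there is a finite set $F\subset\partial\Omega$ such that the one-sided normals have constant type on each component of $\partial\Omega\setminus F$.

Near each $\bp\in F$, in suitable orthonormal coordinates, $\Omega$ is the epigraph of a convex Lipschitz function on a short interval. Take the interval so short that the graph meets $F$ only at $\bp$. Extend the function linearly beyond both ends, using its one-sided slopes, and let $\Omega_{\bp}$ be the resulting epigraph. Then $\Omega_{\bp}$ contains $\Omega$ and agrees with it near $\bp$. Its one-sided normals are among those of $\Omega$ and have constant type on each side of $\bp$.

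Let $(\Omega^*,F^*)$ be either $(\Omega,F)$ or one of the pairs $(\Omega_{\bp},\{\bp\})$. The curve $\partial\Omega^*$ is a closed convex curve or a Lipschitz graph. Hence there is $\Lambda$, common to these finitely many pairs, such that any two boundary points are joined by a boundary arc of length at most $\Lambda$ times their distance. Put $R_1=(2\Lambda+1)\rho$ and $W=\Z^2\cap N\Omega^*$. We claim that
\begin{align}\label{plain}
Q_W[\bx,\by]=0\quad\text{if }\operatorname{dist}(\bx,NF^*)>R_1\text{ and }|\bx-\by|>\rho.
\end{align}

Fix such a site $\bx\in W$, and let $V=\Z^2\cap\B(\bx,\rho)$. If $V\subset W$, then $\bx$ is fully neighbored and \eqref{plain} holds. Otherwise, for each $\bm t\in V\setminus W$, consider the point of $N\Omega^*$ nearest to $\bm t$. It lies in $\B(\bx,\rho)$, because projection onto a convex set does not increase distances. The displacement from this point to $\bm t$ is a nonnegative combination of the two one-sided outward normals there. So one of the two tangent half-planes, say $H_{\bm t}$, excludes $\bm t$.

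By the choice of $R_1$, all boundary points in $\B(\bx,\rho)$ lie in one component of $N(\partial\Omega^*\setminus F^*)$. The normals of the $H_{\bm t}$ therefore have the same type. They order the points of $V$ in the same way, including ties, so the sets $H_{\bm t}\cap V$ are nested. Let $H$ be the set of lattice points of a half-plane that gives the smallest of them. Then $W\subset H$ and $H\cap V=W\cap V$. Lemma \ref{half} and (R) give \eqref{plain}.

It remains to treat the columns of $Q_N$ at sites $\bx$ within $R_1$ of some $N\bp$ with $\bp\in F$. Let $W=\Z^2\cap N\Omega_{\bp}$. By \eqref{plain} and the symmetry of $Q_W$, the column of $Q_W$ at $\bx$ is supported in $W\cap\B(N\bp,R_1+\rho)$. For large $N$ this set lies in $D_N$, and (R) shows that the column is also the column of $Q_N$. So the bandwidth is at most $2R_1+\rho$ for all but finitely many $N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{linear}]
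By (R), the column of $Q_k$ at $\bx$ is found by solving a linear system with the covariance matrix of $D_k\cap\B(\bx,R)$. This takes $O(1)$ operations, so the quadratic form takes $O(n)$. For the determinant, put $D_0=\{\bm0\}$ and $E_k=D_k\setminus D_{k-1}$. The windows are nested, and the Schur complement formula gives
\begin{align*}
\log\det\Sigma_N=\log K(\bm0)-\sum_{k=1}^N\log\det Q_k[E_k,E_k].
\end{align*}
Order $E_k$ cyclically by polar angle. Sites of $E_k$ within distance $R$ of each other differ in angle by $O(1/k)$. A sector of angle $O(1/k)$ contains $O(1)$ sites of $E_k$, since the radial function of $\Omega$ is Lipschitz. Thus nonzero entries of $Q_k[E_k,E_k]$ join sites that are $O(1)$ apart in the cyclic order. Listing the sites as first, last, second, second to last, and so on gives an ordinary band matrix with $O(1)$ diagonals. Its Cholesky factorization takes $O(|E_k|)$ operations, and $\sum_k|E_k|=n-1$.
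\end{proof}

\subsection{Bilateral Normals}

Put
\begin{align*}
h(\bu)=\sum_lh_l(\bu),\qquad \chi(\bu)=\sum_{l:\,h_l(\bu)>0}h_l(-\bu).
\end{align*}
Then $h(\bu)=\max\{\bu'\bk:\eta(\bk)\ne0\}$. The function $\chi$ is positively homogeneous and lower semicontinuous, and $\chi(\bu)>0$ exactly when $\bu$ is bilateral.

The proof of Theorem \ref{rank} compares two counts. Only $h(\ba)$ rows on one side of a cut parallel to the rows have neighbors on the other side. We will show, however, that finite pieces of $h(\ba)+\chi(\ba)$ rows have linearly independent covariances with the other side. The excess must be carried by the boundary block. We first need a quantitative form of linear independence for algebraic functions, in the spirit of the zero estimates of transcendence theory. For a vector $\mu$ of Laurent polynomials, $\|\mu\|$ is the Euclidean norm of all its coefficients.

\begin{lemma}\label{algebraic}
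Let $\Gamma(s)$ be a matrix of algebraic functions, holomorphic near a nondegenerate closed arc $I\subset\T$. Suppose that $\Gamma\mu\not\equiv0$ for every nonzero vector $\mu$ of rational functions. Then there is $C$ such that
\begin{align*}
\sup_{s\in I}|\Gamma(s)\mu(s)|\ge e^{-CL}\|\mu\|
\end{align*}
for all $L\ge1$ and all vectors $\mu$ of Laurent polynomials with exponents in $[-L,L]$.
\end{lemma}
\begin{proof}
After multiplying by a power of $s$ and rescaling, we may assume that the entries of $\mu$ are polynomials of degree at most $2L$ and that $\|\mu\|=1$. Remove from $\C$ the finitely many singular points of the branches of the entries of $\Gamma$, and take a remaining point $s_0$ interior to $I$. Analytic continuation along loops produces finitely many germs $\Gamma_1=\Gamma,\ldots,\Gamma_k$ at $s_0$. Stack them vertically.

The stacked matrix has trivial kernel over the field of meromorphic germs at $s_0$. Otherwise, take the unique basis of the kernel in reduced echelon form. Its entries are rational expressions in the entries of the $\Gamma_j$, so they are algebraic. Continuation along a loop only permutes the $\Gamma_j$, so it leaves this basis unchanged. A single-valued algebraic function is rational, and we obtain a nonzero rational vector annihilated by $\Gamma$, contrary to the hypothesis.

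Hence there is a closed disc $U$ near $s_0$ on which the stacked matrix has a bounded left inverse. Cauchy's estimates at the center of $U$, followed by re-expansion at the origin, give $\sup_U|\mu|\ge e^{-C'L}$. After enlarging $C'$ we have
\begin{align}\label{branches}
\max_j\sup_U|\Gamma_j\mu|\ge e^{-C'L}.
\end{align}

We now use the two-constants theorem \citep[Section 4.3]{ransford} in the following form. If a holomorphic function on a disc is bounded by $1$, and by $t\le1$ on a fixed arc or subdisc inside it, then it is bounded by $t^\alpha$ on any fixed compact subset, where $\alpha>0$ depends only on these sets. Each $\Gamma_j\mu$ on $U$ is the continuation of $\Gamma\mu$ from a subarc of $I$ along a finite chain of discs that does not depend on $\mu$. Along the chain it is bounded by $e^{C''L}$. Applying the theorem to each entry on each disc in turn, and enlarging $C''$, gives a fixed $\alpha\in(0,1)$ with
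\begin{align*}
\max_j\sup_U|\Gamma_j\mu|\le e^{C''L}\Big(\sup_I|\Gamma\mu|\Big)^{\alpha}.
\end{align*}
Together with \eqref{branches}, this proves the lemma.
\end{proof}

For a primitive bilateral vector $\ba$, call a nondegenerate closed arc $I\subset\T$ \emph{admissible} if, near $I$, the extreme coefficients of $P(s,\cdot)$ do not vanish and its roots are holomorphic functions of $s$ with constant multiplicities. Every short arc that avoids a certain finite set is admissible.

\begin{lemma}\label{rows}
Let $\ba$ be primitive and bilateral, and put $d=h(\ba)$ and $d^*=d+\chi(\ba)$. Suppose that on some admissible arc $I$ all roots of $P(s,\cdot)$ satisfy $|w|<e^{\lambda/|\ba|}$. Then there is $C_1>0$ such that, for all $L\ge1$, all integers $t\ge1$, and all $\mu$ supported in rows $1-d^*,\ldots,0$ and in $\B(\bm0,3L)$,
\begin{align*}
\sum_{\bx:\ t\le\ba'\bx<t+2d}|(K*\mu)(\bx)|\ge e^{-C_1L-\lambda(t-1)/|\ba|}\,\|\mu\|.
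\end{align*}
\end{lemma}
\begin{proof}
Write $\mu(s,w)=\sum_{j=1-d^*}^0\mu_j(s)w^j$ and $P=\sum_{j=-d}^dP_j(s)w^j$. The generating function $U_t(s)$ of row $t$ of $K*\mu$ is the coefficient of $w^t$ in the expansion of $\mu/P$ on $|w|=1$. Thus
\begin{align*}
U_t(s)=\sum_jK_{t-j}(s)\mu_j(s),\qquad K_j(s)=\frac1{2\pi i}\oint_{|w|=1}\frac{w^{-j-1}\,dw}{P(s,w)}.
\end{align*}
By the residue theorem each $K_j$ is algebraic and holomorphic near $I$. Put $V_t=(U_t,\ldots,U_{t+2d-1})'$. Then $V_1=\Gamma(s)(\mu_j)_j$ for a fixed $2d\times d^*$ matrix $\Gamma$ of such functions.

For $t\ge1$ we have $\sum_jP_jU_{t-j}=0$. Hence $V_{t+1}=\Phi(s)V_t$ for $t\ge1$ and $s\in I$, where $\Phi(s)$ is an invertible companion matrix. The eigenvalues of $\Phi(s)^{-1}$ are the roots of $P(s,\cdot)$. Integrating its resolvent over the circle of radius $e^{\lambda/|\ba|}$ gives, uniformly on $I$,
\begin{align}\label{back}
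|V_1(s)|\le Ce^{\lambda(t-1)/|\ba|}\,|V_t(s)|.
\end{align}

We check that $\Gamma$ satisfies the hypothesis of Lemma \ref{algebraic}. Suppose that a nonzero rational vector is annihilated by $\Gamma$. Clear denominators to obtain a nonzero Laurent polynomial $\mu(s,w)$ with powers $w^{1-d^*},\ldots,w^0$ and $V_1\equiv0$. For $s\in I$ the recursion gives $U_t(s)=0$ for all $t\ge1$. So the rational function $\mu(s,\cdot)/P(s,\cdot)$ has no poles in $|w|>1$.

Let $g=g_l$ be a factor with $h_l(\ba)>0$ and multiplicity $k$ in $P$. Write $\mu=g^{k_0}\tilde\mu$, where $g$ does not divide $\tilde\mu$. Since $g$ is irreducible, the resultant of $g$ and $\tilde\mu$ in $w$ is not identically zero. Thus $g(s,\cdot)$ and $\tilde\mu(s,\cdot)$ have no common root for all but finitely many $s$. By Lemma \ref{roots}, $g(s,\cdot)$ has a root in $|w|>1$. The absence of a pole there forces $k_0\ge k$.

Therefore $\mu$ is divisible by the product of all the $g_l$ with $h_l(\ba)>0$. The highest and lowest powers of $w$ in this product differ by
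\begin{align*}
\sum_{l:\,h_l(\ba)>0}\big(h_l(\ba)+h_l(-\ba)\big)=d^*,
\end{align*}
while those of $\mu$ differ by at most $d^*-1$. This contradiction verifies the hypothesis.

For $\mu$ as in the statement, the exponents of $s$ are $O(L)$, so Lemma \ref{algebraic} gives $\sup_I|V_1|\ge e^{-CL}\|\mu\|$. The result follows from \eqref{back}, because $|V_t(s)|$ is at most the sum in the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rank}]
Let $\bx_0$ be the smooth point and $\bu_0$ its normal, and put $\chi_0=\chi(\bu_0)/2>0$.

\emph{Step 1: choice of a lattice direction.} We first fix $\lambda>0$. If $\bu_0$ is a positive multiple of a primitive vector $\ba$, we use that vector, any admissible arc, and any $\lambda$ for which Lemma \ref{rows} applies.

If the direction of $\bu_0$ is irrational, we need one $\lambda$ that serves for all nearby rational directions. In this case $\bu_0'\bk$ has a unique maximizer $\bk_0$ on the support of $\eta$. There is $\gamma>0$ such that $\bu'(\bk_0-\bk)\ge\gamma$ for all other $\bk$ in the support and all unit vectors $\bu$ near $\bu_0$. Choose $\lambda$ with $e^{\gamma\lambda}|\eta(\bk_0)|>\sum_{\bk}|\eta(\bk)|$. If $\ba/|\ba|$ is near $\bu_0$, $|s|=1$ and $|w|\ge e^{\lambda/|\ba|}$, the term of $P$ with exponent $\bk_0$ is larger in modulus than the sum of all the others. So $P(s,w)\ne0$, and Lemma \ref{rows} applies with this $\lambda$.

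Next fix $\epsilon>0$ with
\begin{align}\label{eps}
\epsilon\le1/4,\qquad \epsilon\le\delta/(2\lambda),\qquad C_\rho\,\epsilon\le\chi_0/2,
\end{align}
where $C_\rho$ is a constant in Step 3 that depends only on $\rho$. Then fix a primitive $\ba$ such that $\bu=\ba/|\ba|$ equals $\bu_0$ in the rational case and is sufficiently close to $\bu_0$ in the irrational case. We require that $\chi(\bu)\ge\chi_0$, that Lemma \ref{rows} applies with $\lambda$, and that near $\bx_0$ the set $\Omega$ is the epigraph of an $\epsilon$-Lipschitz function in orthonormal coordinates with vertical direction $\bu$. The last requirement can be met because an $\epsilon/2$-Lipschitz graph remains an $\epsilon$-Lipschitz graph after a small rotation.

There are now an arc $J$ about $\bx_0$ and $c_0>0$ with the following property. For $\by\in NJ$, take these coordinates $(\xi,\zeta)$ with origin at $\by$. In the square $|\xi|,|\zeta|\le c_0N$, the set $N\Omega$ is $\{\zeta\ge\phi(\xi)\}$, where $\phi$ is $\epsilon$-Lipschitz and $\phi(0)=0$. With $C_1$ from Lemma \ref{rows}, choose $\beta\ge1$ such that $\lambda\beta\ge C_1+\delta+1$. From now on $L$ is large and $\beta L/\epsilon\le c_0N$. All constants are independent of $L$, $N$ and $\by$.

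\emph{Step 2: a covariance block of large rank.} Split the window into
\begin{align*}
G=D_N\cap\{|\xi|\le L,\ |\zeta|\le2\epsilon L\},\qquad B=D_N\setminus G.
\end{align*}
Renumber the rows so that row $0$ is the highest with $\zeta\le2\epsilon L$. Let $S$ consist of the lattice points with $|\xi|\le L$ in rows $1-d^*,\ldots,0$. For large $L$ these have $\zeta\ge\epsilon L$, so $S\subset G$, and
\begin{align}\label{sizeS}
|S|\ge d^*(2L/|\ba|-1).
\end{align}
Put $t=\lceil\beta L|\ba|\rceil$, and let $T$ consist of the lattice points with $|\xi|\le\beta L/\epsilon$ in rows $t,\ldots,t+2d-1$. These satisfy $\epsilon|\xi|\le\beta L\le\zeta\le2\beta L$, so $T\subset B$.

Let $\mu$ be supported in $S$ with $\|\mu\|=1$. By stationarity we may apply Lemma \ref{rows} with the lattice origin at a point of $S$ in row $0$. The sum of $|K*\mu|$ over the complete rows $t,\ldots,t+2d-1$ is then at least $e^{-(C_1+\lambda\beta)L}$. By \eqref{decay}, the points of these rows outside $T$ contribute at most
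\begin{align*}
CL^{1/2}e^{-\delta(\beta/\epsilon-1)L}\le CL^{1/2}e^{-(C_1+\lambda\beta+1)L},
\end{align*}
where we used \eqref{eps} and the choice of $\beta$. For large $L$ this is at most half the lower bound. Since $|T|=O(L)$, the Cauchy--Schwarz inequality gives $\|\Sigma_N[T,S]\mu\|\ge e^{-C_2L}$. Hence $\sigma_{|S|}(\Sigma_N[G,B])\ge e^{-C_2L}$.

The off-diagonal block of the identity $\Sigma_NQ_N=I$ gives
\begin{align*}
\Sigma_N[G,B]=-\Sigma_N[G,G]\;Q_N[G,B]\;Q_N[B,B]^{-1}.
\end{align*}
The two outer factors have norm at most $\max f$. Therefore
\begin{align}\label{big}
\sigma_{|S|}\big(Q_N[G,B]\big)\ge e^{-C_3L}.
\end{align}

\emph{Step 3: removing the direct interactions.} A partially neighbored site of $G$ is within $\rho$ of the complement of $N\Omega$, so it satisfies $\phi(\xi)\le\zeta\le\phi(\xi)+2\rho$. Let $A$ be the set of partially neighbored sites of $G$ with $|\xi|\le(1-\epsilon)L$. Then $A\subset\B(\by,2L)$, and $\operatorname{dist}(A,B)\ge\epsilon L-2\rho\ge\epsilon L/2$.

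Let $G_0\subset G$ consist of the sites in rows $1-d,\ldots,0$, the sites with $|\xi|>L-\rho$, and the partially neighbored sites outside $A$. The last two groups lie within $2\rho$ of four curves of length at most $4\epsilon L$ each. These are the two vertical sides of $G$ and two pieces of the graph of $\phi$. So
\begin{align}\label{sizeG}
|G_0|\le d(2L/|\ba|+1)+C_\rho(\epsilon L+1),
\end{align}
with $C_\rho$ depending only on $\rho$.

A site of $G$ outside $A\cup G_0$ is fully neighbored and has all its neighbors in $G$. Its row in the matrix $Q_N[G,B]$ is zero. Thus $Q_N[G,B]$ differs from $Q_N[A,B]$, padded with zero rows, by a matrix of rank at most $|G_0|$. By \eqref{eps}, \eqref{sizeS} and \eqref{sizeG},
\begin{align*}
|S|-|G_0|\ge2L\chi(\bu)-C_\rho\epsilon L-O(1)\ge\chi_0L
\end{align*}
for large $L$. Now \eqref{big} gives $\sigma_{\lceil\chi_0L\rceil}(Q_N[A,B])\ge e^{-C_3L}$. The theorem follows with $c=\min\{\epsilon/2,\ \chi_0,\ c_0\epsilon/\beta\}$.
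\end{proof}

\subsection{Expansions}

\begin{proof}[Proof of Theorem \ref{hidden}]
Let $c$, $C$, $L_0$ and $J$ be as in Theorem \ref{rank}. Put $L=C_4r(1+M/N)$, where $C_4\ge\max\{L_0,6/c\}$ is a large constant, and assume $L\le cN$. For some constant $c_1>0$, the arc $NJ$ contains at least $c_1N/L$ points whose mutual distances exceed $6L$. For one of them, $\by$, the disc $\B(\by,3L)$ contains at most $ML/(c_1N)$ unobserved variables. Let $A$ and $B$ be the sets that Theorem \ref{rank} gives at $\by$.

For each integer $k$ with $1\le k<cL/r-2$, split $X$ into three sets $X_k^-$, $X_k$ and $X_k^+$, according to whether the distance to $A$ lies in $[0,kr]$, in $(kr,(k+1)r]$, or above $(k+1)r$. There are at least $cL/r-3\ge cL/(2r)$ such integers. The layers $X_k$ are disjoint and lie in $\B(\by,3L)$. So some $k$ has
\begin{align*}
|X_k|\le\frac{2rM}{c\,c_1N}.
\end{align*}

The matrix $\Qh_{XX}$ has no entries between $X_k^-$ and $X_k^+$. In a Gaussian vector with this precision matrix, these two sets are conditionally independent given $X_k$. Their cross covariance $\Qh_{XX}^{-1}[X_k^-,X_k^+]$ therefore has rank at most $|X_k|$. All unobserved variables linked to $A$ lie in $X_k^-$, all those linked to $B$ lie in $X_k^+$, and $\Qh[A,B]=0$. By \eqref{schur}, the rank of $\Qt[A,B]$ is at most $|X_k|$, which is less than $cL$ if $C_4$ is large enough. Hence
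\begin{align*}
\|\Qt-Q_N\|\ge\|\Qt[A,B]-Q_N[A,B]\|\ge\sigma_{\lceil cL\rceil}\big(Q_N[A,B]\big)\ge e^{-CL}.
\end{align*}
This is the assertion, with constants $c/C_4$ and $CC_4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
(a) This is the usual polynomial approximation argument \citep{dms}. By convexity, $O(Nb)$ sites are added. Let $\Theta$ be either $\Qh$ or the operator of convolution by $\eta$ on $\ell^2(\Z^2)$, and let $p^*=\max_{\T^2}P$. In both cases
\begin{align*}
\Theta^{-1}=\frac1{p^*}\sum_{k\ge0}(I-\Theta/p^*)^k,\qquad\|I-\Theta/p^*\|\le1-\frac{\min_{\T^2}P}{p^*}<1.
\end{align*}
The terms with $k\rho\le b$ have the same restriction to $D_N\times D_N$ in the two cases. So $\|\Qt^{-1}-\Sigma_N\|\le Ce^{-cb}$. The claim follows because $\Qt$ and $Q_N$ have norm at most $p^*$.

(b) Now let $\Theta=(\eta(\bx-\by))_{\bx,\by\in D_N}$. The difference $\Theta-Q_N$ vanishes outside its partially neighbored block, which we call $E$. Choose $\lambda$ so that $E+(\lambda-1)I$ is positive definite. Fix a point of $N\Omega$, and put $k=\lceil N\operatorname{diam}\Omega\rceil$. For each partially neighbored $\bx$, place variables $Y_{\bx}(0),\ldots,Y_{\bx}(k)$ at equal spacing along the segment from the fixed point to $\bx$. This uses $m_n(k+1)=O(N^2)$ variables.

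Give the vector $(Y_{\bx}(0))_{\bx}$ covariance matrix $E+(\lambda-1)I$. Let all increments along the segments be independent of it and of each other, with variance $1/k$. The precision matrix $\Qh_{XX}$ of this Gaussian vector has range at most $1$, and $(Y_{\bx}(k))_{\bx}$ has covariance matrix $E+\lambda I$. Let $\Qh_{DX}$ have entry $1$ between $\bx$ and $Y_{\bx}(k)$ and zeros elsewhere. Let $\Qh_{DD}$ be $\Theta$ with $\lambda$ added to the diagonal at the partially neighbored sites. Then \eqref{schur} equals $Q_N$. The matrix $\Qh$ is positive definite because $\Qh_{XX}$ and its Schur complement are.
\end{proof}

\subsection{Products of Autoregressions}

\begin{proof}[Proof of Proposition \ref{products}]
(a) Clearly (ii) implies (i). Assume (i). Every direction is the normal at some smooth point, so every direction is unilateral by Theorem \ref{rank}. If some $\Delta_l$ had an interior point $\bk$, a vector orthogonal to $\bk$ would be bilateral. So each $\Delta_l$ is a segment containing $\bm0$, and $g_l$ is a Laurent polynomial in $\bz^{\bv}$ for a primitive $\bv$. It is irreducible and has zero winding numbers. Hence, after replacing $\bv$ by $-\bv$ if necessary, it is a constant times $1-\alpha\bz^{\bv}$ with $0<|\alpha|<1$. Since $P$ is real on $\T^2$, unique factorization pairs this factor with $1-\bar\alpha\bz^{-\bv}$. This gives (iii).

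If (iii) holds, the normalized irreducible factors all have the form $1-\alpha\bz^{\bv}$ with $|\alpha|<1$. Their Newton polygons are segments with an endpoint at $\bm0$. Every direction is unilateral, and Theorem \ref{banded} gives (ii).

(b) Approximate $\log f_0$ within $\varepsilon/2$ by a real even trigonometric polynomial. Group its frequencies by the lines through the origin on which they lie, so that it becomes a finite sum $\sum_{\bv}\psi_{\bv}(\bv'\bm\omega)$ of real even functions of one variable. Fej\'er means of $e^{-\psi_{\bv}}$ are positive even trigonometric polynomials $P_{\bv}$, and we can choose them with $\sum_{\bv}\sup|\log P_{\bv}+\psi_{\bv}|\le\varepsilon/2$. Put $1/f(\bm\omega)=\prod_{\bv}P_{\bv}(\bv'\bm\omega)$. Then $\sup|\log(f/f_0)|\le\varepsilon$, and the Fej\'er--Riesz factorization of each $P_{\bv}$ gives the form \eqref{product}.
\end{proof}

\end{document}
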